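# A short proof that quasi-concave angular depths are constant on an open hemisphere

Claude

*Autonomous unpublished manuscript*

## Abstract

An angular depth ranks the points of the unit sphere by their centrality with respect to a distribution. Nagy, Demni, Buttarazzi and Porzio proved that an angular depth with spherical convex central regions is constant on an open hemisphere. Under an additional condition on the antipode of the median, they identified the constant as the infimum of the depth. We give a short proof of both conclusions from convexity alone. It works with a single cone, and uses only linear algebra and the existence of a nearest point in a closed set. We also give a short proof, by an explicit density, of their theorem that the arc distance depth on the circle can have infinitely many local extremes.

**Keywords** Angular depth · Directional data · Quasi-concavity · Spherical convexity · Arc distance depth

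**Mathematics Subject Classification** 62H11 · 62G05 · 52A55

## 1 Introduction: depth of directional data

Observations that record only a direction are modeled as points of the unit sphere. The sphere has no natural ordering, and angular depth functions supply one by measuring how central a direction is for a given distribution (Small 1987; Liu and Singh 1992). In a linear space, one commonly asks that the upper level sets of a depth be convex. On the sphere, this requirement forces many directions to be tied.

The phenomenon was first noticed for the angular halfspace depth, which is constant on a hemisphere (Liu and Singh 1992, Proposition 4.6). Nagy et al. (2023, Theorem 3) showed that the same holds for every angular depth with convex central regions. They do not label any of their theorems as the main one. We regard this one as such, since it underlies their guidelines on when the halfspace depth is suitable for classification.

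For the halfspace depth itself, Nagy and Laketa (2024, Theorem 7) obtained a sharper statement in terms of flag halfspaces of least probability, and the constancy property is used in the recent work of Clémençon et al. (2026). For general depths, the only proof we know of is the original one (Nagy et al. 2023, Appendix B.3). It introduces a critical depth level, distinguishes two cases at that level, and passes to a limit along a sequence of hemispheres.

Our main aim is to replace that argument by a direct one. We consider only the directions whose depth exceeds the infimum. The cone they generate cannot be dense, and a nearest point to it then determines the hemisphere. As a secondary aim, we shorten the proof of Theorem 4 of the same paper, on local extremes of the arc distance depth.

Notations are fixed in Sect. 1.1. Section 2 states the main result and compares the two proofs. Section 3 deals with the arc distance depth, and Sect. 4 concludes. Complete proofs are in the Appendix.

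### 1.1 Notations

The space $\mathbb R^d$ has scalar product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, canonical basis $e_1,\dots,e_d$ and unit sphere $\mathbb S^{d-1}$. The closure of $K\subseteq\mathbb R^d$ is $\overline K$. The Borel probability measures on the sphere form the set $\mathcal P(\mathbb S^{d-1})$. A set $A\subseteq\mathbb S^{d-1}$ is *spherical convex* when the cone
$$\operatorname{rad}(A)=\{\lambda a: a\in A,\ \lambda\ge0\}$$
is convex.

## 2 Quasi-concave angular depth functions

By an *angular depth* we mean any bounded map $aD:\mathbb S^{d-1}\times\mathcal P(\mathbb S^{d-1})\to[0,\infty)$. Its *central regions* are
$$aD_\alpha(P)=\{x\in\mathbb S^{d-1}: aD(x;P)\ge\alpha\},\qquad \alpha\ge0.$$
Two of the conditions of Nagy et al. (2023) concern us, and we keep their labels. Each is required for all $P\in\mathcal P(\mathbb S^{d-1})$.

- (D₄) *Minimality at the anti-median:* if $\mu$ maximizes $aD(\cdot;P)$, then $-\mu$ minimizes it.
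- (D₆) *Quasi-concavity:* every central region $aD_\alpha(P)$ is spherical convex.

### 2.1 Constancy on a hemisphere

The following theorem is proved in Appendix A.1.

**Theorem 1** Let $aD$ be an angular depth satisfying (D₆), and let $P\in\mathcal P(\mathbb S^{d-1})$. Then there is $u\in\mathbb S^{d-1}$ such that
$$aD(x;P)=\inf_{y\in\mathbb S^{d-1}}aD(y;P)\qquad\text{for all }x\in\mathbb S^{d-1}\text{ with }\langle x,u\rangle<0.$$

This contains both assertions of Theorem 3 of Nagy et al. (2023). There, constancy is derived from (D₆), and the value of the constant from (D₄) and (D₆) together. As in that theorem, we assume neither semi-continuity of the depth nor that its infimum is attained.

**Example 1** Let $d\ge2$ and, for every $P$, let $aD(\cdot;P)$ be the indicator of the closed hemisphere $\{x\in\mathbb S^{d-1}:\langle x,e_1\rangle\ge0\}$. Condition (D₆) holds. Condition (D₄) fails, because $e_2$ and $-e_2$ both have depth one. Thus (D₄) is not a consequence of the hypothesis of Theorem 1. The depth is minimal exactly on an open hemisphere, so the inequality $\langle x,u\rangle<0$ in the theorem cannot be made non-strict.

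### 2.2 Comparison with the original argument

The original proof takes the following separation property as known (see Rockafellar 1970, Corollary 11.7.3).

- (H) A spherical convex set other than $\mathbb S^{d-1}$ lies in a closed hemisphere.

It defines $\alpha_0$ as the infimum of the levels whose central regions lie in a hemisphere, and splits according to whether $aD_{\alpha_0}(P)$ does. If it does not, hemispheres are chosen at the levels $\alpha_0+1/n$, and a limit point of their poles is taken. A further argument by contradiction, which returns to the two cases, gives constancy on the complement.

If (H) is granted, all of this can be replaced by three sentences. Let $c$ be the least depth of the $2d$ points $\pm e_j$. The convex cone $\operatorname{rad}(aD_c(P))$ contains these points and hence is $\mathbb R^d$, so $c$ is the minimum depth. The set $\{x:aD(x;P)>c\}$ is therefore not the whole sphere, it is spherical convex as a nested union of central regions, and (H) completes the proof.

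Property (H) is, however, a special case of Theorem 1, obtained by taking an indicator function as the depth. Citing it would leave part of the work out of sight. The proof in Appendix A.1 therefore does not assume (H), or any other theorem of convex geometry. It still needs no critical level, case distinction or sequence of hemispheres.

The ingredients are classical. Convexity of strict upper level sets is a standard property of quasi-concave functions. The $d+1$ vectors in the first step form a positive basis in the sense of Davis (1954). The second step is the usual nearest-point proof of separation (see, e.g., Schneider 2014, Chapter 1). The simplification comes from applying these ideas once, to the strict level set at the infimum.

## 3 Arc distance depth

We turn to a depth that does not satisfy (D₆). The *arc distance depth* (Liu and Singh 1992) is
$$aD_{\mathrm{arc}}(x;P)=\pi-\int_{\mathbb S^{d-1}}\arccos\langle x,y\rangle\,\mathrm dP(y).$$
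Theorem 4 of Nagy et al. (2023) says that, for a suitable $P\in\mathcal P(\mathbb S^1)$, this function has infinitely many local extremes. Their proof projects the two half-circles to a tangent line, differentiates the resulting integral, and relates its critical points to crossings of two distribution functions.

It is shorter to prescribe the depth and write down the density. Put $x(\theta)=(\cos\theta,\sin\theta)$. The next result is proved in Appendix A.2.

**Theorem 2** Let $g:\mathbb R\to\mathbb R$ be twice continuously differentiable, with $g(\theta+\pi)=-g(\theta)$ and $|g''(\theta)|\le2/\pi$ for all $\theta$. Then
$$p(\theta)=\frac1{2\pi}-\frac{g''(\theta)}4$$
is the density, in the angle $\theta$, of a distribution $P\in\mathcal P(\mathbb S^1)$, and
$$aD_{\mathrm{arc}}(x(\theta);P)=\frac\pi2+g(\theta)\qquad\text{for all }\theta. \tag{1}$$
For a suitable choice of $g$, this depth has infinitely many strict local maxima and infinitely many strict local minima.

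Formula (1) is a standard integration by parts against a tent function. For the squared arc distance, related constructions of circular densities are used in the study of Fréchet means (Hotz and Huckemann 2015; Nakabayashi 2026).

## 4 Final remarks

The hemisphere of least depth is a consequence of (D₆) alone. The proof concerns one distribution at a time, so it applies to any $P$ whose central regions are all spherical convex, even if the depth violates (D₆) at other distributions. For such $P$, the argument in Sect. 2.2 also shows that the minimum depth is the least of the values $aD(\pm e_j;P)$. In a classification task, one can thus check whether a new observation is tied at the minimum without locating the hemisphere.

## Appendix A: Proofs of theoretical results

### A.1. Proof of Theorem 1

Put $f(x)=aD(x/\|x\|;P)$ for $x\in\mathbb R^d\setminus\{0\}$, and $f(0)=\infty$. For $\alpha\in[0,\infty]$, the set $\{f\ge\alpha\}$ is either $\{0\}$ or $\operatorname{rad}(aD_\alpha(P))$, so by (D₆) it is a convex cone. Hence, for finitely many $x_i\in\mathbb R^d$ and $t_i\ge0$,
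$$f\Big(\sum_i t_ix_i\Big)\ge\min_i f(x_i). \tag{2}$$
Let $c=\inf f$ and $K=\{f>c\}$. The set $K$ contains $0$ and, by (2), is closed under non-negative linear combinations.

*Step 1: $K$ is not dense in $\mathbb R^d$.* Suppose it is. Then $K$ lies in no hyperplane, so it contains a basis $b_1,\dots,b_d$. The vectors whose coordinates in this basis are all negative form a non-empty open set, so $K$ also contains one of them, say $b_0$. For any $x\in\mathbb R^d$, the coordinates of $x-tb_0$ are positive when $t>0$ is large. Thus every $x$ is a non-negative combination of $b_0,\dots,b_d$. Now (2) gives $c=\inf f\ge\min_i f(b_i)>c$, a contradiction.

*Step 2: the hemisphere.* Take $w\notin\overline K$, let $z$ be a point of $\overline K$ nearest to $w$, and put $v=z-w\ne0$. Let $x\in K$ and $t>0$. Since $K+tx\subseteq K$, we have $z+tx\in\overline K$, and so
$$\|v\|^2\le\|v+tx\|^2=\|v\|^2+2t\langle x,v\rangle+t^2\|x\|^2.$$
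As $t$ can be arbitrarily small, $\langle x,v\rangle\ge0$. Consequently, every $x$ with $\langle x,v\rangle<0$ lies outside $K$, which means that $f(x)=c$. Take $u=v/\|v\|$. ∎

### A.2. Proof of Theorem 2

The bound on $g''$ gives $p\ge0$. Since $g$ is $2\pi$-periodic, so is $p$, and $p$ integrates to one over a period. Integration by parts gives
$$\int_0^\pi(\pi-t)\,g''(\theta\pm t)\,\mathrm dt=g(\theta\pm\pi)-g(\theta)\mp\pi g'(\theta).$$
These two integrals add up to $-4g(\theta)$. For $|t|\le\pi$, the arc distance from $x(\theta)$ to $x(\theta+t)$ is $|t|$. Therefore
$$aD_{\mathrm{arc}}(x(\theta);P)=\int_{-\pi}^{\pi}(\pi-|t|)\,p(\theta+t)\,\mathrm dt=\frac\pi2+g(\theta),$$
which is (1).

For the last assertion, let $h(s)=s^5\cos(1/s)$ for $s\neq0$, and $h(0)=0$. This function is odd. It is twice continuously differentiable, because $h'(s)=O(|s|^3)$ and $h''(s)=O(|s|)$ as $s\to0$. Hence $g(\theta)=\varepsilon h(\sin\theta)$ satisfies the hypotheses for small $\varepsilon>0$.

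In $(0,\pi/2)$, the zeros of $g$ are
$$\theta_k=\arcsin\frac1{(k+1/2)\pi},\qquad k=0,1,\dots,$$
and $g$ changes sign at each of them. The intervals $(\theta_{k+1},\theta_k)$ thus contain, alternately, a local minimum and a local maximum of $g$. These extremes are strict, since $g$ is real analytic and non-constant on $(0,\pi/2)$. By (1), they are strict local extremes of the depth. ∎
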